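# Rescaling the integer circuit imbalance measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lcm- and max-circuit imbalance measures of a rational subspace control the fractionality of vertices and the size of Graver bases. Both depend on the units in which the variables are measured. We ask how well they can be minimized by rescaling in polynomial time, and find that they behave in opposite ways. For the lcm measure we compute, without factoring, a rescaling whose value divides the square of the optimum. No smaller exponent is possible unless P = NP. For the max measure, no polynomial or quasi-polynomial function of the optimum can be guaranteed unless P = NP. On $n$ variables the exponent $O(n)$ is achievable, and the exponent $n^{1/2-\varepsilon}$ is NP-hard.

## 1 Introduction

Let $W=\ker(A)\subseteq\mathbb R^n$, where $A\in\mathbb Z^{m\times n}$ has rank $m$. A nonzero vector of $W$ is *elementary* if its support is inclusion-minimal, and such a support is a *circuit*. Each circuit $C$ supports an integer vector $g^C\in W$ whose entries have greatest common divisor one. It is unique up to sign.

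Ekbatani, Natura and Végh [ENV] study three measures of these vectors:

$$
\kappa_W=\max_{C,\ i,j\in C}\left|\frac{g^C_j}{g^C_i}\right|,\qquad
\bar\kappa_W=\max_{C,\ j\in C}|g^C_j|,\qquad
\dot\kappa_W=\operatorname*{lcm}_{C,\ j\in C}|g^C_j| .
$$

These are the *fractional*, *max-* and *lcm-circuit imbalances*, and $\kappa_W\le\bar\kappa_W\le\dot\kappa_W$. The lcm measure is the least $k$ such that all vertices of all polyhedra $\{x\in W+b:\ x\ge0\}$ with $b\in\mathbb Z^n$ are $1/k$-integral [ENV, Theorem 3.8]. The max measure goes back to Lee [Lee]. It determines the largest entry of the Graver basis up to a factor $n$ [ENV, Lemma 9.3].

**The rescaling problem.** A change of units replaces $W$ by $DW=\{Dw:w\in W\}$. Throughout, a *rescaling* is a matrix $D=\operatorname{diag}(d)$ with positive rational $d$.

**Definition 1.1.** Let $\dot\kappa^*_W=\min_D\dot\kappa_{DW}$, $\bar\kappa^*_W=\min_D\bar\kappa_{DW}$ and $\kappa^*_W=\inf_D\kappa_{DW}$, where $D$ ranges over all rescalings.

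The fractional measure is hard to approximate, by work of Khachiyan [Kha] and Tunçel [Tun]. Nevertheless, Dadush, Huiberts, Natura and Végh [DHNV] efficiently find a diagonal scaling with $\kappa_{DW}\le(\kappa_W^*)^3$. See [ENV, Section 5] for an account and [BV] for a recent study of $\kappa^*_W$.

A small fractional imbalance says nothing about the other two measures, as the line spanned by $(k,k+1)$ shows. We therefore ask:

> *How close to $\dot\kappa^*_W$ and $\bar\kappa^*_W$ can one get in polynomial time?*

The case where the optimum is $1$ is settled in [ENV, Theorem 5.3]. We are not aware of earlier work on any other case.

**Overview and contributions.** Section 2 fixes notation. Section 3 gives a polynomial-time algorithm with $\dot\kappa_{DW}\mid(\dot\kappa_W^*)^2$ (Theorem 3.1). Thus, if a system is $1/k$-integral in some unknown units, we find units in which it is $1/k^2$-integral. The main tool is the triangle inequality for sets of circuit ratios from [ENV].

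Section 4 shows that the exponent $2$ is optimal unless P = NP (Theorem 4.1).

Section 5 treats the max measure. It lies between two measures that can be rescaled to within a fixed power of the optimum, yet it admits no such guarantee. Unless P = NP, its best achievable exponent lies between $n^{1/2-\varepsilon}$ and $n+2$ (Proposition 5.1 and Theorem 5.2). The difference arises because $\dot\kappa$ can be handled one prime at a time, whereas for $\bar\kappa$ each variable can afford only a limited number of primes in its scaling factor. Deciding which primes are needed is hard.

Section 6 states what remains open.

## 2 Preliminaries

Logarithms are binary unless a base is shown, and numerators and denominators refer to lowest terms. We write $\mathcal F(W)$ for the set of elementary vectors. A nonzero $g\in W$ is elementary if and only if every vector of $W$ supported within $\operatorname{supp}(g)$ is a multiple of $g$.

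By Cramer's rule, every nonzero entry of $g^C$ divides a nonzero $m\times m$ subdeterminant of $A$. For any integer matrix $A$, we have $\bar\kappa_{\ker(A)}\le\Delta_A$, the largest absolute value of a subdeterminant [ENV, Proposition 3.2].

**Divisibility.** Let $\nu_p$ be the $p$-adic valuation. For positive rationals, $a\mid b$ means $b/a\in\mathbb Z$, that is, $\nu_p(a)\le\nu_p(b)$ for all primes $p$. The gcd and lcm of finitely many positive rationals are defined by taking the minimum and maximum of each valuation. Euclid's algorithm computes them in polynomial time.

**Pairwise ratios.** Let

$$
\mathcal K^W_{ij}=\{|g_j/g_i|:\ g\in\mathcal F(W),\ i,j\in\operatorname{supp}(g)\},
$$

and put $\lambda^W_{ij}=\operatorname{lcm}\mathcal K_{ij}^W$ when this set is nonempty. For every prime $p$, some entry of $g^C$ is not divisible by $p$. This gives the first of the identities

$$
\dot\kappa_W=\operatorname*{lcm}_{i,j}\lambda^W_{ij},\qquad \lambda_{ij}^{DW}=\frac{d_j}{d_i}\lambda_{ij}^W. \tag{1}
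$$

**Lemma 2.1.** *Let $g\in\mathcal F(W)$ have an entry equal to $1$. Then $\bar\kappa_W$ is at least the lcm of the denominators of the entries of $g$, and at least the absolute value of each numerator.*

*Proof.* If $g_i=1$ and $C=\operatorname{supp}(g)$, then $g_j=g_j^C/g_i^C$. So the denominator of $g_j$ divides $g^C_i$, and its numerator divides $g^C_j$. ∎

**Linear matroids.** We use the following subroutine from [DHNV, Section 2.5]. In polynomial time, it partitions $[n]$ into the components of the matroid of $A$, and finds for any two indices in the same component an elementary vector containing both in its support.

Every circuit lies in one component, so our algorithms can treat the components separately, and singletons need no rescaling. When describing algorithms, we thus assume that for all $i,j\in[n]$, including $i=j$, we have a vector $g^{ij}$ of the form $g^C$ with $i,j\in C$.

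## 3 Optimizing the lcm-circuit imbalance

**Theorem 3.1.** *There is a polynomial-time algorithm that, given $A$, finds a rescaling $D$ with $\dot\kappa_{DW}\mid(\dot\kappa^*_W)^2$.*

### 3.1 Balanced rescalings

Call $D$ *balanced* if $\lambda_{ij}^{DW}$ is an integer for all $i,j$.

**Lemma 3.2.** *If $D$ is balanced, then $\dot\kappa_{DW}\mid(\dot\kappa_{D'W})^2$ for every rescaling $D'$.*

*Proof.* By (1), the product $\lambda_{ij}\lambda_{ji}$ is invariant under rescaling. Therefore

$$
\lambda_{ij}^{DW}\ \Big|\ \lambda_{ij}^{DW}\lambda_{ji}^{DW}=\lambda_{ij}^{D'W}\lambda_{ji}^{D'W}\ \Big|\ (\dot\kappa_{D'W})^2 .
$$

Now take the lcm over $i,j$. ∎

We will find a balanced rescaling without computing the numbers $\lambda_{ij}$.

### 3.2 A constructive triangle inequality

The inclusion $\mathcal K_{ij}\subseteq\mathcal K_{ik}\cdot\mathcal K_{kj}$ is [ENV, Theorem 3.21]. We need to compute the two factors. As in [ENV], the proof passes to a two-dimensional space.

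**Lemma 3.3.** *Given $g\in\mathcal F(W)$, indices $i,j\in\operatorname{supp}(g)$, possibly equal, and $k\in[n]$, we can find in polynomial time $h,h'\in\mathcal F(W)$ with $i,k\in\operatorname{supp}(h)$, $k,j\in\operatorname{supp}(h')$ and*

$$
|g_j/g_i|=|h_k/h_i|\cdot|h'_j/h'_k| .
$$

*Proof.* Let $C=\operatorname{supp}(g)$. If $k\in C$, take $h=h'=g$. Otherwise, let $W'$ be the projection of $W$ onto the coordinates outside $C$. The projection of $g^{ik}$ is nonzero at $k$. By Gaussian elimination we can therefore find $\bar f\in\mathcal F(W')$ with

$$
k\in\operatorname{supp}(\bar f)\subseteq\operatorname{supp}(g^{ik})\setminus C,
$$

together with a lift $f\in W$ of $\bar f$.

Put $S=C\cup\operatorname{supp}(\bar f)$. A vector of $W$ supported in $S$ projects to a multiple of $\bar f$. Subtracting that multiple of $f$ leaves a multiple of $g$. So these vectors form the plane spanned by $f$ and $g$.

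For $e\in C$, let $\rho_e=f_e/g_e$ and $f^e=f-\rho_eg$. The vectors of $W$ supported in $S\setminus\{e\}$ are the multiples of $f^e$, so $f^e$ is elementary. Moreover,

$$
f^e_k=f_k\ne0,\qquad f^e_l=(\rho_l-\rho_e)g_l\quad\text{for } l\in C.
$$

The numbers $\rho_e$ are not all equal, since otherwise $\operatorname{supp}(f^e)\subseteq\operatorname{supp}(g^{ik})\setminus\{i\}$.

If $\rho_i\ne\rho_j$, take $h=f^j$ and $h'=f^i$. If $\rho_i=\rho_j$, take $h=h'=f^e$ for some $e$ with $\rho_e\ne\rho_i$. In both cases the last display gives the required identity. ∎

### 3.3 The algorithm

We fix $d_1,\dots,d_n$ in turn, in the manner of the classical extension argument for Lipschitz functions [McS].

*Proof of Theorem 3.1.* A vector $g\in\mathcal F(W)$ with $i,j\in\operatorname{supp}(g)$ *serves* the prime $p$ for the pair $(i,j)$ if

$$
\nu_p(d_i)\le\nu_p(d_jg_j/g_i).
$$

A *certificate* for $(i,j)$ is a set $\mathcal G_{ij}$ of such vectors that together serve every prime. Equivalently, $d_i\mid\operatorname{lcm}\{d_j|g_j/g_i|:g\in\mathcal G_{ij}\}$, which can be tested without factoring. If every pair has a certificate, then $D$ is balanced and Lemma 3.2 applies.

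Let $\Phi$ be the product of the absolute values of all nonzero entries of all the vectors $g^{ij}$. After round $k$, we maintain the following for all $i,j\le k$:

1. $\nu_p(d_i)=0$ for every prime $p\nmid\Phi$;
2. we have a certificate $\mathcal G_{ij}$ that contains $g^{ij}$ and has at most $1+\log\Phi$ members.

We start with $d_1=1$, and always use $\mathcal G_{kk}=\{g^{kk}\}$.

**Choosing $d_k$.** In round $k\ge2$, initialize $\mathcal G_{ik}=\{g^{ik}\}$ and $\mathcal G_{kj}=\{g^{kj}\}$ for $i,j<k$. For all $i,j<k$ and $g\in\mathcal G_{ij}$, apply Lemma 3.3, add $h$ to $\mathcal G_{ik}$, and add $h'$ to $\mathcal G_{kj}$. Define

$$
a_i=\gcd\{d_i|h_i/h_k|:h\in\mathcal G_{ik}\},\qquad
b_j=\operatorname{lcm}\{d_j|h'_j/h'_k|:h'\in\mathcal G_{kj}\}.
$$

Then $\mathcal G_{ik}$ is a certificate exactly when $a_i\mid d_k$, and $\mathcal G_{kj}$ is one exactly when $d_k\mid b_j$.

We claim that $a_i\mid b_j$ for all $i,j<k$. Given a prime $p$, take $g\in\mathcal G_{ij}$ serving $p$, and let $h,h'$ be the vectors obtained from it. Then

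$$
\nu_p(a_i)\le\nu_p(d_ih_i/h_k)\le\nu_p(d_jh'_j/h'_k)\le\nu_p(b_j).
$$

Consequently $a=\operatorname{lcm}_i a_i$ divides $b=\gcd_j b_j$. We set

$$
d_k=\operatorname{lcm}\big(a,\gcd(1,b)\big).
$$

Since $a\mid d_k\mid b$, all the new sets are certificates. If $p\nmid\Phi$, the members $g^{ik}$ and $g^{kj}$ show that $\nu_p(a)\le0\le\nu_p(b)$. Hence $\nu_p(d_k)=0$, which is property 1.

**Pruning.** From each new certificate, delete members other than the initial one for as long as it remains a certificate. Each surviving non-initial member is the only one to serve some prime. That prime divides $\Phi$, because the initial member serves all other primes. This gives property 2.

**Encoding length.** We store elementary vectors in the form $g^C$, so their entries are at most $\Delta_A$ in absolute value. The certificates for $(1,k)$ and $(k,1)$ imply $p^{|\nu_p(d_k)|}\le\Delta_A$ for every $p$. By property 1, the numerator and denominator of $d_k$ are at most $\Delta_A^{\log\Phi}$.

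Each round makes at most $n^2(1+\log\Phi)$ calls to Lemma 3.3, and $\log\Phi$ is polynomial in the input size. The algorithm thus runs in polynomial time. ∎

**Remark 3.4.** One can replace divisibility, lcm, gcd and the valuations by $\le$, $\max$, $\min$ and the single function $\log|\cdot|$. Pruned certificates then have at most two members, and each $d_k$ is either $1$ or an earlier $d_i$ times a circuit ratio. The same proof gives $\kappa_{DW}\le(\kappa_W^*)^2$. We will not use this.

## 4 The exponent two is optimal

**Theorem 4.1.** *Let $0<\varepsilon\le1$. Unless P = NP, no polynomial-time algorithm always finds a rescaling with $\dot\kappa_{DW}\le(\dot\kappa_W^*)^{2-\varepsilon}$.*

We show that the output of such an algorithm would reveal the length of a longest path up to a constant factor.

### 4.1 Paths and circulations

A *marked graph* $G$ is a connected undirected graph on $N$ vertices, with terminals $s\ne t$ and some edges marked. Let $L=L(G)$ be the largest number of marked edges on an $s$–$t$ path.

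We use the gap hardness of the travelling salesman problem with distances $1$ and $2$. There is a constant $0<\eta\le 1$ such that, given an instance and a number $\tau$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge(1+\eta)\tau$. See [PY, ALMSS], and [KS, Theorems 1 and 6] for an explicit gap.

The next lemma is the argument of Karger, Motwani and Ramkumar [KMR], in a version for estimating the optimal value.

**Lemma 4.2.** *Let $\gamma\ge1$ be a constant. Unless P = NP, no polynomial-time algorithm computes a number between $2L+1$ and $\gamma(2L+1)$ for every marked graph.*

*Proof.* Suppose there is one. Let $G_1=G$, and obtain $G_{k+1}$ by replacing each marked edge of $G$ with a copy of $G_k$ attached at its terminals. Then $L(G_k)=L^k$. The case $L=0$ will not be needed. For $L\ge1$, running the algorithm on $G_k$ estimates $L$ within a factor $(3\gamma)^{1/k}$, which is at most $1+\eta/3$ for a suitable constant $k$.

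Take a travelling salesman instance on $N_0$ points with some edge of length $1$. Mark the edges of length $1$, and join new vertices $s,t$ to all points by unmarked edges. A tour with $x$ marked edges has length $2N_0-x$. Deleting an edge turns a tour into a path, and every path extends to a tour. Hence

$$
2N_0-1\le\mathrm{OPT}+L\le2N_0 .
$$

Since $L\le N_0\le\mathrm{OPT}$, our estimate of $L$ gives a number between $(1-\eta/3)\mathrm{OPT}$ and $\mathrm{OPT}+1$. For large $N_0$, this decides the gap problem. ∎

**The weighted digraph.** Orient the edges of $G$ arbitrarily. Give unmarked edges weight $0$, and replace each marked edge by three parallel arcs of weights $-1,0,1$. Add an arc $e_0=(t,s)$ of weight $N$. Let $w$ be the weight vector.

Circulations in this digraph are unrestricted in sign. By a *cycle* $\chi$ we mean the signed incidence vector of a simple cycle of the underlying multigraph. The construction has two properties.

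- A cycle avoiding $e_0$ has $|\langle w,\chi\rangle|\le N$.
- The weights of the cycles with $\chi_{e_0}=1$ form exactly the set $I=\{N-L,\dots,N+L\}\subseteq[2N-1]$.

### 4.2 A chain of copies

Let $Q=(2N)!$, $q_\ell=1+\ell Q$ and $\Pi=\prod_{\ell\in I}q_\ell$. As in Gödel's coding of sequences, the numbers $q_\ell$, $\ell\in I$, are pairwise coprime: a common prime factor would divide $(\ell-\ell')Q$, and hence $Q$. Also $Q<q_\ell\le Q^2$, so

$$
Q^{2L+1}\le\Pi\le Q^{2(2L+1)}. \tag{2}
$$

Define the linear cost $c(x)=x_{e_0}+Q\langle w,x\rangle$ and the subspace

$$
U=\{(x,v):\ x\text{ is a circulation},\ v=c(x)\}.
$$

**Lemma 4.3.** *We have $\mathcal K^U_{e_0,v}=\{q_\ell:\ell\in I\}$ and $\dot\kappa_U\le\Pi^3$.*

*Proof.* For every cycle $\chi$, the vector $(\chi,c(\chi))$ is elementary. If $(x,v)$ is elementary and $v\ne0$, take a cycle $\chi$ in the support of $x$. Then $(\chi,c(\chi))$ is supported within the support of $(x,v)$, so the two vectors are proportional. This proves the first claim.

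Let $B$ be the node–arc incidence matrix with one row deleted. Then $U$ is the kernel of the full row rank matrix $\begin{pmatrix}B&0\\c^\top&-1\end{pmatrix}$. Maximal subdeterminants using the last column are $0$ or $\pm1$. Any other nonzero maximal subdeterminant uses a spanning tree plus one arc. Expanding along the last row shows that it equals $\pm c(\chi)$ for the unique cycle $\chi$ on these arcs. Every nonzero cycle cost divides $Q^2\Pi$, so $\dot\kappa_U\le Q^2\Pi\le\Pi^3$. ∎

Fix an even integer $T\ge26/\varepsilon$. We let $W$ be the series connection of $T$ copies of $U$. Its vectors consist of circulations $x^1,\dots,x^T$ and one more coordinate $y_T$. Writing $y_{r-1}$ for the coordinate $x^r_{e_0}$, the constraints are

$$
(x^r,y_r)\in U\qquad(r\in[T]).
$$

We call $(x^r,y_r)$ the $r$-th *block*. Consecutive blocks share one coordinate.

**Lemma 4.4.**

1. *Each block of a vector $g\in\mathcal F(W)$ is zero or elementary in $U$. If $g$ has $y_r=0$, then it vanishes on one of the two sides of $y_r$.*
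2. *For every $\ell\in I$, we have $q_\ell^T\in\mathcal K^W_{y_0,y_T}$.*
3. *$\dot\kappa^*_W\le\Pi^{T/2+6}$.*

*Proof.* **Part 1.** Let $h\in U$ be supported within the support of the $r$-th block of $g$. Extend $h$ to a vector of $W$ by scaling the parts of $g$ on its left and right to match at the shared coordinates. Use the factor $0$ when the shared coordinate of $g$ is zero. The result is supported within $\operatorname{supp}(g)$, so $h$ is a multiple of the block.

If $y_r=0$, the two sides of $g$ are vectors of $W$ with disjoint supports, so one of them is zero.

**Part 2.** Take a cycle $\chi$ of weight $\ell$ with $\chi_{e_0}=1$. Set $x^r=q_\ell^{r-1}\chi$ and $y_T=q_\ell^T$. Any vector of $W$ within this support is determined by $y_0$, so this vector is elementary.

**Part 3.** Assign level $r$ to the coordinates of $x^r$, and level $T$ to $y_T$. Multiply level $r$ by $\Pi^{-\lfloor r/2\rfloor}$, and put $K=\dot\kappa_U$.

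Consider $g\in\mathcal F(W)$ and $i,j\in\operatorname{supp}(g)$ at levels $r\le r'$. If $r=r'$, their ratio is unchanged, and both it and its inverse divide $K$. If $r<r'$, then by part 1,

$$
\left|\frac{g_j}{g_i}\right|=\left|\frac{y_r}{g_i}\right|\cdot\prod_{l=r+1}^{r'-1}\left|\frac{y_l}{y_{l-1}}\right|\cdot\left|\frac{g_j}{y_{r'-1}}\right| .
$$

The two outer factors and their inverses divide $K$. The $k=r'-r-1$ inner factors are integers dividing $\Pi$, by Lemma 4.3.

Rescaling multiplies the ratio by $\Pi^{-e}$, where $e=\lfloor r'/2\rfloor-\lfloor r/2\rfloor$ satisfies $k/2\le e\le T/2$. Hence the new ratio and its inverse both divide $K^2\Pi^{T/2}$. The claim follows from (1) and $K\le\Pi^3$. ∎

*Proof of Theorem 4.1.* A matrix for $W$ can be written down in polynomial time. Suppose an algorithm returns $D$ with the stated guarantee. Then

$$
K':=\dot\kappa_{DW}\le\Pi^{(2-\varepsilon)(T/2+6)}\le\Pi^{T-1}.
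$$

Write $d_{y_T}/d_{y_0}=a/b$ in lowest terms. By (1) and part 2 of Lemma 4.4, both $aq_\ell^T/b$ and its inverse divide $K'$, for every $\ell\in I$.

The first relation gives $q_\ell^T\mid bK'$. By coprimality, $\Pi^T\mid bK'$, and so $b\ge\Pi$. The second gives $b\mid q_\ell^TK'$, and so $b\le\Pi^{2T}$. Together with (2), these bounds yield

$$
2L+1\le\lfloor\log_Qb\rfloor\le4T(2L+1).
$$

Since $T$ is a constant, Lemma 4.2 implies P = NP. ∎

## 5 Optimizing the max-circuit imbalance

We begin with two weak guarantees.

**Proposition 5.1.** *In polynomial time, one can find a rescaling with $\bar\kappa_{DW}\le(\bar\kappa^*_W)^{m+2}$. One can also find a rescaling with $\bar\kappa_{DW}\le9^{\bar\kappa^*_W}$.*

*Proof.* Let $K=\bar\kappa^*_W$, attained by $D^*$. For the first bound, set $d_j=|g^{1j}_1/g^{1j}_j|$.

Consider $g\in\mathcal F(W)$ with support $C$. Let $h$ and $h^j$ be the primitive integer multiples of $D^*g$ and $D^*g^{1j}$. Then $Dg$ is proportional to the vector with entries $h_j|h^j_1/h^j_j|$, $j\in C$. After multiplication by $\prod_{l\in C}|h^l_l|$, each entry is a product of $|C|+1\le m+2$ integers of absolute value at most $K$.

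For the second bound, Theorem 3.1 gives

$$
\bar\kappa_{DW}\le\dot\kappa_{DW}\le(\dot\kappa_{D^*W})^2\le\operatorname{lcm}(1,\dots,K)^2\le9^K,
$$

using $\operatorname{lcm}(1,\dots,K)\le3^K$ from [Han]. ∎

Neither bound can be improved to a polynomial in $\bar\kappa^*_W$.

**Theorem 5.2.** *Fix $0<\varepsilon<1/2$ and a positive integer $\beta$. Unless P = NP, no polynomial-time algorithm always finds a rescaling with*

$$
\bar\kappa_{DW}\le(\bar\kappa_W^*)^{n^{1/2-\varepsilon}}. \tag{3}
$$

*The same holds for the guarantee*

$$
\log\bar\kappa_{DW}\le\big(\log(n\bar\kappa^*_W)\big)^\beta. \tag{4}
$$

### 5.1 Hiding many denominators

We reduce from the Hamiltonian $s$–$t$ path problem. Let $G$ be a connected simple graph with all edges marked, and use the digraph of Section 4.1. Then $1\in I$ if and only if $G$ has a Hamiltonian $s$–$t$ path. We call this a *yes-instance*.

Let $R,T\ge N$ be parameters. Split the first $RT$ primes exceeding $2N$ into sets $P_1,\dots,P_T$ of size $R$. For each of these primes $p$, define

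$$
c^p(x)=(p-1)x_{e_0}+\langle w,x\rangle,\qquad \Lambda_p=(p+1)(p+2)\cdots(p+2N).
$$

A cycle avoiding $e_0$ has $|c^p(\chi)|\le N$. A cycle through $e_0$ has $|c^p(\chi)|=p-1+\ell$ for some $\ell\in I$. Thus every nonzero cycle cost divides $\Lambda_p$, with one exception: the cost $\pm p$. This cost does not divide $\Lambda_p$, and it occurs exactly in yes-instances.

The subspace $W$ has coordinates $y,z_1,\dots,z_T$ and a circulation $x^p$ for each chosen prime, subject to

$$
c^p(x^p)=\Lambda_p\,y\quad\text{for all }p,\qquad z_r=\sum_{p\in P_r}x^p_{e_0}\quad\text{for }r\in[T].
$$

The coordinate $z_r$ and the circulations $x^p$, $p\in P_r$, form *group* $r$. There are $n\le4N^2RT$ coordinates in total.

Let $M=\max_p\Lambda_p$. Note that $M$ is at least $R$, at least $(2N+1)!$, and at least the absolute value of every cycle cost. Put $H_r=\prod_{p\in P_r}p$ in a yes-instance and $H_r=1$ in a no-instance. Let $H=\max_rH_r$.

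**Lemma 5.3.** *Let $D^0$ multiply group $r$ by $H_r$ for each $r$, and leave $y$ unchanged. Then $\bar\kappa_{D^0W}\le M^5H$.*

*Proof.* Let $g\in\mathcal F(W)$. We show that $D^0g$ is proportional to a nonzero integer vector with entries at most $M^5H$ in absolute value.

**Case $y=0$.** The restriction of $g$ to any group is itself in $W$. So $g$ lies in one group, on which $D^0$ acts as a scalar.

At most two of the $x^p$ are nonzero. Indeed, any two nonzero ones have a nontrivial combination with total flow zero on $e_0$. If a third were nonzero, this combination would be a vector of $W$ with smaller support.

Thus $g$ is an elementary vector of a system with at most $2N+1$ rows. At most two rows have entries up to $M$ in absolute value, and the others have entries $0,\pm1$. All subdeterminants are at most $(2N+1)!\,M^2\le M^3$ in absolute value, which suffices.

**Case $y\ne0$.** Normalize $y=1$. Since $g$ is elementary,

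$$
\text{no nonzero vector of $W$ with $y=0$ is supported within }\operatorname{supp}(g). \tag{5}
$$

Fix a group $r$. For $p\in P_r$, let $Z_p$ be the space of circulations supported within $\operatorname{supp}(x^p)$. Its subspace $Z_p^0=Z_p\cap\ker c^p$ has codimension one. By (5), the linear map

$$
\bigoplus_{p\in P_r}Z^0_p\to\mathbb R,\qquad(\xi^p)_p\mapsto\sum_p\xi^p_{e_0} \tag{6}
$$

is injective. Hence $\dim Z_p=1$ for all $p\in P_r$, except possibly for one prime with $\dim Z_p=2$.

If $\dim Z_p=1$, then $x^p=(\Lambda_p/c^p(\chi))\,\chi$ for a cycle $\chi$. So $H_rx^p$ is integral and $\|x^p\|_\infty\le M$. If the group has no exceptional prime, it follows that $H_rz_r\in\mathbb Z$ and $|z_r|\le RM\le M^2$.

Now suppose $p$ is exceptional. Then $z_r=0$, since otherwise a nonzero element of $Z_p^0$, with the corresponding value of $z_r$, would violate (5). Therefore

$$
u:=x^p_{e_0}=-\sum_{p'\in P_r\setminus\{p\}}x^{p'}_{e_0}
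$$

satisfies $H_ru\in\mathbb Z$ and $|u|\le M^2$.

As (6) is injective, $Z_p$ contains a circulation using $e_0$, and hence a cycle $\chi$ with $\chi_{e_0}=1$. The elements of $Z_p$ vanishing on $e_0$ form a line, spanned by a cycle $\chi'$. Injectivity also gives $c^p(\chi')\ne0$. Consequently

$$
x^p=u\chi+\frac{\Lambda_p-u\,c^p(\chi)}{c^p(\chi')}\,\chi' .
$$

Since $1\le|c^p(\chi')|\le N$, the vector $N!\,H_rx^p$ is integral, and $\|x^p\|_\infty\le M^2+M+M^3\le M^4$.

Altogether, $N!\,D^0g$ is an integer vector with entries at most $M^5H$ in absolute value. ∎

### 5.2 Reading the answer from a rescaling

In a no-instance, a good rescaling must keep the scaling factors of the $z_r$ small. In a yes-instance, it must put many primes into one of them.

**Lemma 5.4.** *Let $D$ be any rescaling, and let $a_r$ be the numerator of $d_{z_r}/d_y$.*

1. *In a no-instance, $a_r\le\bar\kappa_{DW}$ for all $r$.*
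2. *In a yes-instance, if $a_r<2^{R/2}$ for all $r$, then $\bar\kappa_{DW}\ge2^{RT/2}$.*

*Proof.* Take a cycle $\chi$ with $\chi_{e_0}=1$ and weight $\ell\in I$, and set

$$
y=1,\qquad x^p=\frac{\Lambda_p}{p-1+\ell}\,\chi,\qquad z_r=\sum_{p\in P_r}\frac{\Lambda_p}{p-1+\ell}.
$$

Any vector of $W$ within this support is determined by $y$, so this vector is elementary. Hence $DW$ has an elementary vector with the entry $1$ and the entries $z_rd_{z_r}/d_y$, $r\in[T]$.

In a no-instance, $z_r$ is a positive integer. So $a_r$ divides the numerator of $z_rd_{z_r}/d_y$, and Lemma 2.1 gives part 1.

In a yes-instance, choose $\ell=1$. Then $\nu_p(z_r)=-1$ for all $p\in P_r$. If $a_r<2^{R/2}$, fewer than $R/2$ primes divide $a_r$. All other primes of $P_r$ divide the denominator of $z_rd_{z_r}/d_y$. The lcm of the denominators thus has at least $RT/2$ distinct prime factors, and Lemma 2.1 gives part 2. ∎

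*Proof of Theorem 5.2.* Suppose the returned rescaling satisfies

$$
\log\bar\kappa_{DW}<
\begin{cases}R/2&\text{in a no-instance},\\ RT/2&\text{in a yes-instance}.\end{cases} \tag{7}
$$

By Lemma 5.4, we then have a yes-instance if and only if $\max_ra_r\ge2^{R/2}$. It remains to choose $R$ and $T$ so that each guarantee implies (7).

We take both to be fixed powers of $N$. All chosen primes are then at most $N^{O(1)}$, and $W$ can be constructed in polynomial time. Also $\log M=O(N\log N)$ and $\log H=O(R\log N)$. For large $N$, Lemma 5.3 gives

$$
\log(n\bar\kappa_W^*)\le\log(nM^5H)\le
\begin{cases}N^2&\text{in a no-instance},\\ RN&\text{in a yes-instance}.\end{cases} \tag{8}
$$

For (3), take $R=T=N^{\lceil2/\varepsilon\rceil}$. Then

$$
n^{1/2-\varepsilon}\le2NR^{1-2\varepsilon}\le2R/N^3 .
$$

Hence $\log\bar\kappa_{DW}$ is at most $2R/N$ in a no-instance and at most $2RT/N^2$ in a yes-instance.

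For (4), take $R=N^{2\beta+1}$ and $T=(RN)^\beta$. Then $\log\bar\kappa_{DW}$ is at most $R/N$ in a no-instance and at most $T$ in a yes-instance.

In both cases (7) holds for large $N$. ∎

The construction also shows that the encoding length of $\bar\kappa_W$ is hard to estimate.

**Corollary 5.5.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\log\bar\kappa_W$ within a factor $n^{1-\varepsilon}$.*

*Proof.* Take $R=T=N^{\lceil3/\varepsilon\rceil}$. In a no-instance $D^0$ is the identity, so $\log\bar\kappa_W\le N^2$ by Lemma 5.3 and (8). In a yes-instance, Lemma 5.4 applied to the identity gives $\log\bar\kappa_W\ge R^2/2$. For large $N$, the ratio $R^2/(2N^2)$ exceeds $(4N^2R^2)^{1-\varepsilon}\ge n^{1-\varepsilon}$. ∎

## 6 Open questions

Assuming P ≠ NP, the optimal exponent for the lcm measure is exactly $2$. For the max measure we have shown that it is $n^{\Theta(1)}$, but we have not determined the power of $n$, which lies between $1/2$ and $1$. Our reduction loses a square root because it needs both many groups and many primes in each group.

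We also do not know the best guarantee that depends on $\bar\kappa^*_W$ alone. It is larger than every quasi-polynomial by Theorem 5.2, and at most exponential by Proposition 5.1.
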